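# A Short Proof of the Variance Formula for Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Keren and Werman give each function a weight $e^{-M(f)}$, where $M$ is the cost function of regularization, and show that the variance of the height at a point is half the squared norm of evaluation at that point. This note gives a short, self-contained proof, with the weight understood as a weak Gaussian distribution and with any positive smoothing parameter. On the unit interval, given two distinct sample points, the proof consists of Taylor's formula, a dimension count and Fubini's theorem. It needs no completeness, continuity estimate or limit, and it also shows that the height is normal and that evaluation is represented by a cubic spline. On the unit square, given three non-collinear sample points, the dimension count is replaced by an elementary estimate and the Riesz theorem.

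## 1 Introduction

Regularization recovers a function from a few noisy measurements by trading closeness to the data against smoothness. For heights $y_1,\dots,y_l$ measured at *sample points* $x_1,\dots,x_l\in[0,1]$, and for $\lambda>0$, the *cost function* is

$$M(f)=\sum_{i=1}^l [f(x_i)-y_i]^2+\lambda\int_0^1 [f''(v)]^2\,dv. \tag{1}$$

Keren and Werman [6] measure the reliability of the reconstruction at $x$ by the variance $V_x$ of $f(x)$ under the weight $e^{-M(f)}$. Their main result, Theorem 3.1 of [6], expresses $V_x$ through a function $h_x$ that represents evaluation at $x$. A complete proof has to answer two questions:

1) Why does $h_x$ exist?

2) Why does it determine the distribution of $f(x)$?

In [6], the first is answered by working in a Hilbert space, bounding the evaluation functional, and applying the Riesz theorem. That $h_x$ is a spline is a separate theorem. The second is answered by completing the square around the minimizer of $M$ and integrating over the Hilbert space [8, 9]. Here the order is reversed. The function $h_x$ is sought among splines from the start, and a count of dimensions shows that it is there. The distribution of $f(x)$ is then read off the line through $h_x$.

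Related work mostly begins with a stochastic process. Wahba [14] conditions an integrated Wiener process on the data and lets the prior variance of an added linear term tend to infinity; see [10, 13] for recent treatments of such priors. In [4, Proposition 3.8], the posterior variance is identified with a worst-case error, starting from a given reproducing kernel and the Gaussian conditioning formulas. Closest in spirit is Silverman's finite-dimensional treatment [12]. It restricts the distribution to splines with knots at the sample points, which in general changes the variance between those points (see Section 6). The work of [6] is continued in [7, 5]. The proofs of [6] were deferred to a technical report that I have not examined, so the comparison above is with the route laid out in [6] itself.

The tools used below are classical. Obtaining a spline by deducing existence from uniqueness in a square linear system is standard in spline theory; for splines and their kernels see [2, 11]. Projection onto a line is the basic operation for weak Gaussian distributions [8, 9]. The contribution is the economy of the combination. In one dimension it removes the completeness proof, the bound on evaluation and the Riesz theorem, and it introduces no stochastic process, limit or matrix identity in their place. In two dimensions the Riesz theorem is still used.

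Section 2 defines the distribution, and Section 3 proves the theorem. Section 4 treats approximation by subspaces, Section 5 treats surfaces, and Section 6 gives an example.

## 2 Finite Dimensional Subspaces

Let $H=L_2^{(2)}$ be the space of functions on $[0,1]$ whose distributional second derivative is square integrable. Writing $r_+=\max\{r,0\}$, every $f\in H$ satisfies Taylor's formula

$$f(a)=f(0)+af'(0)+\int_0^1 (a-v)_+\,f''(v)\,dv,\qquad 0\le a\le1. \tag{2}$$

Indeed, $f$ and the integral have the same second derivative, so they differ by an affine function.

Assume, as is needed in [6], that at least two sample points are distinct. Repetitions are allowed. Put

$$(f,g)=\sum_{i=1}^l f(x_i)g(x_i)+\lambda\int_0^1 f''g'',\qquad \|f\|^2=(f,f).$$

This is an inner product, because $\|f\|=0$ forces $f$ to be affine with two zeros. Expanding (1) gives

$$M(f)=\|f\|^2-2\sum_{i=1}^l y_if(x_i)+M(0). \tag{3}$$

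For a finite-dimensional subspace $F\subset H$, let $\pi_F$ be the orthogonal projection onto $F$. Let $\nu_F$ be the probability measure on $F$ with density proportional to $e^{-M}$, which is integrable by (3).

**Lemma 1** *If $F\subset G$ are finite-dimensional subspaces, then $\pi_F$ carries $\nu_G$ to $\nu_F$.*

*Proof.* Write the elements of $G$ as $u+w$, with $u\in F$ and $w\perp F$. By (3), $M(u+w)=M(u)+M(w)-M(0)$. The density is therefore a product, and integrating out $w$ leaves a constant multiple of $e^{-M(u)}$. ∎

The consistent family $\nu=\{\nu_F\}$ is what is meant by the weight $e^{-M}$ on all of $H$. It is a *weak distribution* in the sense of [8], the theory on which [6] relies. A quantity that depends on $f$ only through some $\pi_Ff$ is given its distribution under $\nu_F$. The choice of $F$ is immaterial, since by Lemma 1 two choices $F,F'$ both agree with $F+F'$. It will be seen that $f(x)$ is such a quantity. Its expectation and variance are denoted $E_x$ and $V_x$.

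## 3 The Whole Function Space

### 3.1 Representing the Height

**Lemma 2** *For every $0\le x\le1$ there is a unique $h_x\in H$ with $(f,h_x)=f(x)$ for all $f\in H$. It is a cubic spline with knots among $x,x_1,\dots,x_l$.*

*Proof.* Let $A=\{x,x_1,\dots,x_l\}\setminus\{0\}$, and consider a space of splines and a space of linear functionals on $H$:

$$S=\operatorname{span}\{1,\ v,\ (a-v)_+^3 : a\in A\},$$

$$\Lambda=\operatorname{span}\{f\mapsto f(0),\ f\mapsto f'(0),\ f\mapsto f(a) : a\in A\}.$$

The second derivatives $6(a-v)_+$ are linearly independent on $[0,1]$, because among any set of them only one is nonzero just to the left of the largest $a$. Hence $\dim S=|A|+2\ge\dim\Lambda$.

For $s\in S$, the function $s''$ is a combination of the $(a-v)_+$, so (2) shows that the functional $(\cdot,s)$ belongs to $\Lambda$. The linear map $s\mapsto(\cdot,s)$ from $S$ to $\Lambda$ is one-to-one, since $(s,s)>0$ for $s\ne0$. It is therefore onto, and $\Lambda$ contains $f\mapsto f(x)$.

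The difference of two representers is orthogonal to itself, which gives uniqueness. ∎

### 3.2 The Distribution of the Height

**Theorem 3.1** *Let $\lambda>0$, and suppose at least two sample points are distinct. For every $0\le x\le1$, the height $f(x)$ is normally distributed under $\nu$, with $E_x=\sum_i y_ih_x(x_i)$ and*

$$V_x=\frac12\|h_x\|^2=\frac12h_x(x)=\frac12\sup_{0\ne f\in H}\frac{f^2(x)}{\sum_{i=1}^l f^2(x_i)+\lambda\int_0^1[f''(v)]^2dv}.$$

*Proof.* Write $h=h_x$, $k=\|h\|^2$ and $m=\sum_i y_ih(x_i)$. Lemma 2 gives $k=h(x)$, and $k>0$ because $(1,h)=1$.

The projection of $f$ onto the line $L=\operatorname{span}\{h\}$ is

$$\pi_Lf=\frac{(f,h)}{k}\,h=\frac tk\,h,\qquad\text{where } t=f(x).$$

Thus $f(x)$ is a linear coordinate of $\pi_Lf$, and its distribution is computed on $L$. By (3),

$$M\Big(\frac tk\,h\Big)=\frac{t^2-2mt}{k}+M(0).$$

So $t$ has density proportional to $e^{-(t-m)^2/k}$, which is normal with expectation $m$ and variance $k/2$.

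Finally, $\|f\|^2\ge\|\pi_Lf\|^2=f^2(x)/k$, with equality for $f=h$. The supremum is therefore $k$. ∎

This completes the proof of Theorem 3.1 of [6]. Their Theorem 3.2, that $h_x$ is a cubic spline, was obtained on the way.

The minimizer of $M$ was not needed, but it is easily recovered. Put $f_0=\sum_i y_ih_{x_i}$. By (3), $M(f)=\|f-f_0\|^2+\text{const}$, so $f_0$ minimizes $M$, and $E_x=(f_0,h_x)=f_0(x)$. On a subspace $F$ the same identity reads $M(f)=\|f-\pi_Ff_0\|^2+\text{const}$. Hence $\nu_F$ is normal with mean $\pi_Ff_0$ and covariance $\frac12I$. This confirms that $\nu$ is the canonical weak Gaussian distribution centered at $f_0$, with formal density $e^{-\|f-f_0\|^2}$.

## 4 Approximation

The variance on $H$ may also be viewed as a limit of the variances $V_x^F$ of $f(x)$ under $\nu_F$. The two views agree.

**Lemma 3** *For every finite-dimensional $F\subset H$,*

$$V_x-V_x^F=\tfrac12\operatorname{dist}(h_x,F)^2.$$

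*Proof.* Let $u=\pi_Fh_x$, so that $(f,u)=f(x)$ for $f\in F$. If $u\neq0$, Lemma 1 reduces the computation to the line through $u$, and the calculation in Theorem 3.1 gives $V_x^F=\frac12\|u\|^2$. If $u=0$, then $f(x)=0$ on $F$ and the same formula holds. Now use $\|h_x\|^2=\|u\|^2+\|h_x-u\|^2$. ∎

In particular, $V_x^F=V_x$ as soon as $F$ contains $h_x$, and $V_x^F\to V_x$ along every increasing sequence of subspaces with dense union.

## 5 Surfaces

The formula is also asserted in [6] for the square $Q=[0,1]^2$. Now $H$ consists of the continuous functions on $Q$ whose second distributional derivatives in the interior are square integrable. This is the Sobolev space of [6], with each element identified with its continuous representative [1]. For heights $z_i$ at sample points $P_i\in Q$, put

$$M(f)=\sum_{i=1}^l[f(P_i)-z_i]^2+\lambda\iint_Q(f_{uu}^2+2f_{uv}^2+f_{vv}^2),$$

and let $\|f\|^2$ be the same expression with all $z_i=0$.

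Only Lemma 2 has to be replaced. The estimate needed is a known consequence of Sobolev space theory [1]. It is proved here directly from (2), using the row and column averages of Hoeffding's decomposition [3].

**Lemma 4** *If $\lambda>0$ and three of the $P_i$ are non-collinear, there is a constant $C$ such that $\max_Q|f|\le C\|f\|$ for all $f\in H$.*

*Proof.* For $u,v,s,t\in[0,1]$,

$$|f(u,v)-f(u,t)-f(s,v)+f(s,t)|\le\iint_Q|f_{uv}|.$$

For smooth $f$, the expression inside the bars is, up to sign, the integral of $f_{uv}$ over a rectangle. The general case follows by mollifying when the rectangle lies in the interior, and then by continuity. Averaging over $s$ and $t$ gives

$$\Big|f(u,v)-\alpha(u)-\beta(v)+\iint_Qf\Big|\le\iint_Q|f_{uv}|,$$

where $\alpha(u)=\int_0^1f(u,t)\,dt$ and $\beta(v)=\int_0^1f(s,v)\,ds$.

Testing $f_{uu}$ against $\varphi(u)\psi_n(t)$, with cutoffs $\psi_n$ increasing to $1$, shows that $\alpha''(u)=\int_0^1f_{uu}(u,t)\,dt$. By (2), $\alpha$ differs from an affine function by at most $\iint_Q|f_{uu}|$. Likewise $\beta$ differs from one by at most $\iint_Q|f_{vv}|$. So there is an affine $p$ with

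$$\max_Q|f-p|\le\iint_Q\big(|f_{uu}|+|f_{uv}|+|f_{vv}|\big)\le\frac{3}{\sqrt\lambda}\,\|f\|.$$

Since $|f(P_i)|\le\|f\|$, it follows that $|p(P_i)|\le(1+3/\sqrt\lambda)\|f\|$. An affine function is determined linearly by its values at three non-collinear points, so $\max_Q|p|$ is at most a fixed multiple of $\|f\|$. The same is then true of $\max_Q|f|$. ∎

In particular $\|\cdot\|$ is a norm, and it comes from an inner product. Equation (3), Lemma 1 and the definition of $\nu$ carry over with $P_i,z_i$ in place of $x_i,y_i$.

**Theorem 5.1** *Let $\lambda>0$, and suppose three sample points are non-collinear. For every $P\in Q$ there is a unique $h_P\in H$ with $(f,h_P)=f(P)$ for all $f\in H$. Under $\nu$, the height $f(P)$ is normal, with expectation $\sum_i z_ih_P(P_i)$ and variance*

$$V_P=\frac12\|h_P\|^2=\frac12h_P(P)=\frac12\sup_{0\ne f\in H}\frac{f^2(P)}{\|f\|^2}.$$

*Proof.* By Lemma 4, a Cauchy sequence in $H$ converges uniformly to a continuous function $f$. Its second derivatives converge in $L^2$, and their limits are the distributional derivatives of $f$. So the sequence converges in $H$, and $H$ is a Hilbert space.

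The Riesz theorem states that a bounded linear functional on a Hilbert space is the inner product with a unique element. By Lemma 4 it applies to $f\mapsto f(P)$, and yields $h_P$. The proof of Theorem 3.1 now applies word for word. ∎

## 6 An Example

Let the sample points be $0$ and $1$, as in Figures 1–4 of [6], and put $g(v)=\min\{x,v\}\,(1-\max\{x,v\})$. Using (2) at $a=x$ and at $a=1$ gives

$$f(x)=(1-x)f(0)+xf(1)-\int_0^1 g f''.$$

Hence $h_x$ is determined by $h_x(0)=1-x$, $h_x(1)=x$ and $\lambda h_x''=-g$. Theorem 3.1 gives

$$V_x=\frac12\left[(1-x)^2+x^2+\frac{x^2(1-x)^2}{3\lambda}\right].$$

The midpoint has the smallest variance exactly when $\lambda\ge1/12$, which accounts for the change of shape reported in [6]. The natural splines with knots at these two sample points are the affine functions, and restricting the distribution to them would lose the last term.
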